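\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\usepackage{enumerate}
\usepackage{fullpage}

\renewcommand{\epsilon}{\varepsilon}
\newcommand{\opt}{\texttt{OPT}}
\newcommand{\loss}{\operatorname{loss}}
\newcommand{\ex}{\operatorname{ex}}
\newcommand{\E}{\mathbb{E}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{observation}[theorem]{Observation}

\title{Vector Bin Covering with Small or Skewed Items in Fixed Dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Vector Bin Covering asks for as many disjoint groups as possible, among given vectors in $[0,1]^d$, such that every group sums to at least 1 in every coordinate.
Ray proved that it has no APTAS for $d\ge2$ unless P=NP.
We determine how its hardness depends on the size of the items.
Fix $d$ and $\delta$, suppose that all coordinates are at most $\delta$, and let $\loss(d,\delta)$ be the fraction of the optimum that polynomial-time algorithms must asymptotically give up.
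If P$\neq$NP, then as $d\to\infty$, uniformly in $\delta\in(0,1]$,
\[
\loss(d,\delta)=(1+o(1))\max_{0\le t\le\delta\ln d}\frac{t}{2e^t-1},
\]
and $\loss(d,\delta)=\Theta(\min\{1,\delta\ln d\})$ for all $d\ge2$.

Items with at most one coordinate above $\delta$, called $\delta$-skewed, behave differently.
For packing such items Ray gave a hardness factor of $1+\Omega(\delta^2)$.
We show that the gap does not vanish with $\delta$.
For every $\delta>0$ and $d=2$, it is NP-hard to reach asymptotic ratio $\frac{437}{436}$ for packing or $\frac{643}{642}$ for covering.
\end{abstract}

\section{Introduction}
An instance of $d$-Dimensional Vector Bin Covering is a finite multiset of rational vectors in $[0,1]^d$, called items.
A set of items is a \emph{cover} if its sum is at least 1 in every coordinate, and $\opt$ is the largest number of disjoint covers.
In the companion problem, Vector Bin Packing, all items must be distributed among as few bins as possible, with sum at most 1 in every coordinate of every bin.

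An item is \emph{$\delta$-small} if none of its coordinates exceeds $\delta$, and \emph{$\delta$-skewed} if at most one does.
Throughout, $d$ and $\delta$ are constants, on which running times may depend arbitrarily.
Let $\loss(d,\delta)$ be the infimum of all $\ell$ for which some deterministic polynomial-time algorithm finds $(1-\ell)\opt-o(\opt)$ disjoint covers in every instance with $\delta$-small items.
The threshold for the asymptotic approximation ratio is then $1/(1-\loss(d,\delta))$.

Ray~\cite{Ray} proved a lower bound for covering, and a lower bound for skewed packing that weakens as $\delta$ decreases.
We ask how large such lower bounds can be for a given item size.

\subsection{Related Works}
Ray~\cite{Ray} repaired Woeginger's proof~\cite{Woe} that 2-Dimensional Vector Bin Packing has no APTAS, and noted that a claimed bound of $\frac{391}{390}$ by Chleb\'ik and Chleb\'ikov\'a has the same oversight.
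For $d=2$, Ray's hardness factors are $\frac{600}{599}$ for packing, $\frac{998}{997}$ for covering, and $1+\delta^2/400$ for $\delta$-skewed packing with $\delta<\frac25$.

Covering has an APTAS for $d=1$~\cite{CJK}.
Alon et al.~\cite{AAC} gave ratios $d$ and $O(\log d)$ in dimension $d$.
Sandeep~\cite{San} proved hardness $\Omega(\log d/\log\log d)$ for covering when $d$ is part of the input, and $\Omega(\log d)$ for packing when $d$ is a large constant.
Sampling from the configuration LP gives ratio $\ln d+O(1)$ for packing in fixed dimension~\cite{BCS,KMS}.

Bansal, Eli\'a\v{s} and Khan~\cite{BEK} identified skewed vectors as an obstacle for algorithms based on rounding item sizes.
For rectangles, in contrast, Khan and Sharma~\cite{KS} showed that the asymptotic ratio for packing $\delta$-skewed items tends to 1 as $\delta\to0$.

\subsection{Our Results}
Let
\[
f(t)=\frac{t}{2e^t-1},\qquad g(c)=\max_{0\le t\le c}f(t).
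\]
The derivative of $f$ has the sign of $2-2t-e^{-t}$, whose only positive root is $t^*=0.7680\ldots$.
Hence $g(c)=f(\min\{c,t^*\})$.
Both $f(t)/t$ and $g(t)/t$ are decreasing.

\begin{theorem}\label{thm:main}
Assume P$\neq$NP.
\begin{enumerate}[(a)]
\item As $d\to\infty$, we have $\loss(d,\delta)=(1+o(1))\,g(\delta\ln d)$, uniformly in $\delta\in(0,1]$.
\item For all $d\ge2$ and $\delta\in(0,1]$, we have $\loss(d,\delta)=\Theta(\min\{1,\delta\ln d\})$, with absolute constants.
\end{enumerate}
The upper bounds hold unconditionally.
\end{theorem}

The error in (a) is relative, so the theorem gives the leading constant even when $\delta\ln d\to0$.
The curve becomes flat at $\delta\ln d=t^*$.
Thus, in the limit, items of size $0.77/\ln d$ are already as hard as unrestricted items.

Here is the intuition for the formula.
Draw covers one after another from an optimal fractional solution.
After $t\cdot\opt$ draws, about a $1-e^{-t}$ fraction of the next cover is already taken, and each missing item can be replaced by two others.
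Alternatively, doubling a $1-e^{-c}$ fraction of the cover, where $c\approx\delta\ln d$, creates slack in all coordinates, after which similar items are interchangeable.
Always taking the cheaper option yields $\lambda\cdot\opt$ covers, where $\int_0^\lambda(2-e^{-\min\{t,c\}})\,dt=1$, that is, $\lambda=1-g(c)$.
Section~\ref{sec:lower} shows that no efficient algorithm does substantially better.
Section~\ref{sec:upper} turns the intuition into an algorithm.

For $\delta$-small items the loss vanishes as $\delta\to0$.
Section~\ref{sec:two} shows that this fails for skewed items.
For every $\delta>0$ and $d=2$, we obtain hardness factors $\frac{437}{436}$ for skewed packing and $\frac{643}{642}$ for skewed covering.
These improve all three bounds of~\cite{Ray}.

\subsection{Preliminaries}
For a function $\phi$ on items and a set $C$, we write $\phi(C)=\sum_{v\in C}\phi(v)$.
The sum of the vectors in $C$ is $\Sigma(C)$.

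A Label Cover instance is a bipartite graph in which each edge $e$ carries a map $\pi_e$ from left labels to right labels.
A labeling satisfies $e$ if $\pi_e$ sends the label of its left end to that of its right end.

\begin{theorem}[\cite{ALMSS,Raz}; see \cite{Fei}]\label{thm:lc}
For every $\zeta>0$ it is NP-hard to distinguish satisfiable Label Cover instances from those in which no labeling satisfies more than a $\zeta$ fraction of the edges.
This holds for biregular graphs whose degrees and label sets depend only on $\zeta$.
\end{theorem}

\begin{theorem}[\cite{CC}; see \cite{Ray}]\label{thm:3dm}
Let $\alpha_0=0.9690082645$ and $\beta_0=0.979338843$.
Consider $2q$ triples in $X\times Y\times Z$, where $|X|=|Y|=|Z|=q$ and each element is in exactly two triples.
It is NP-hard to distinguish instances with $\lceil\beta_0q\rceil$ disjoint triples from instances with at most $\lfloor\alpha_0q\rfloor$.
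\end{theorem}

As in~\cite{Woe}, we merge many equations into one by positional notation.

\begin{observation}\label{obs:merge}
Let $\psi$ map items to integer vectors with entries in $[-A,A]$, and let $\phi=\sum_j(AB+1)^j\psi_j$.
A set $C$ of $B$ items has $\phi(C)=0$ if and only if $\psi(C)=0$.
\end{observation}
Indeed, the first nonzero entry of $\psi(C)$ is not divisible by $AB+1$.

\section{The Main Lower Bound}\label{sec:lower}
We reduce from a partite form of Feige's hardness of Maximum Coverage~\cite{Fei}.
The proof is Feige's, with an edge coloring added to obtain the parts.

\begin{lemma}\label{lem:feige}
For every $\xi>0$ there are $k\ge2$ and $\Delta$ for which the following problem is NP-hard.
The input is a set $U$, split into parts $U_1,\dots,U_k$ of equal size $m$, and a family $\mathcal F$ of subsets of $U$.
Each member has exactly one element in each part, and each element is in at most $\Delta$ members.
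The task is to distinguish two cases.
\begin{description}
\item[Yes:] Some $m$ members partition $U$.
\item[No:] For every $t\in[0,1]$, a union of at most $tm$ members has size at most $(1-e^{-t}+\xi)|U|$.
\end{description}
\end{lemma}
\begin{proof}
Take an integer $q\ge\max\{2,3/\xi\}$ and apply Theorem~\ref{thm:lc} with $\zeta=q^{-7}$.
Replace each vertex by as many copies as its degree, and each edge by a complete bipartite graph.
Choosing a random copy of each vertex shows that the optimal fraction of satisfied edges is unchanged.
The graph is now regular, with $n$ vertices on each side, so we can color its edges such that each color is a perfect matching.

Let $E=(e_j)_{j\in\mathbb Z_q}$ be a tuple of edges.
Its \emph{$j$th question} lists the left end of $e_j$ in position $j$ and the right end of $e_i$ in every position $i\ne j$.
An \emph{answer} $a$ gives a label for each position.
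Applying $\pi_{e_j}$ in position $j$ turns $a$ into a point $\rho_E(a)$ of the set $\Lambda$ of $q$-tuples of right labels.
Let $U$ consist of all pairs $(E,y)$ with $y:\Lambda\to\mathbb Z_q$.
For each $j$, each $j$th question $Q$ and each answer $a$, put into $\mathcal F$ the set
\[
\{(E,y): Q\text{ is the $j$th question of }E,\ y(\rho_E(a))=j\}.
\]
The part of $(E,y)$ is given by the tuple of colors of $E$ and the class of $y$ modulo constant functions.
Every part has size $m=qn^q$, and every member meets it once.
The numbers $k$ and $\Delta$ depend only on $q$.

A satisfying labeling answers all $m$ questions.
For each $E$, its $q$ answers give the same point $\rho$, so $(E,y)$ lies in the set with $j=y(\rho)$ and in no other.
This is the Yes case.

In the other case, choose at most $tm$ members, and let $n_E$ count those that belong to a question of $E$.
For uniform $E$ we have $\E n_E\le tq$, so $\Pr[n_E>q^2]\le1/q$.
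Say that $E$ has a \emph{collision} if chosen answers to two different questions of $E$ give the same point.
Give each question a random one of its chosen answers, or any answer if it has none.
For $i\neq j$, the answers to the $i$th and $j$th questions give the same point with probability at most $\zeta$.
This is because, once all edges but $e_j$ are fixed, their $j$th entries define a labeling of the graph.
Hence $E$ has both $n_E\le q^2$ and a collision with probability at most $q^2\cdot q^4\zeta=1/q$.

Without a collision, the chosen sets exclude one value of $y$ at each of at most $n_E$ points.
By convexity, the uncovered fraction of $U$ is therefore at least
\[
\E(1-1/q)^{n_E}-2/q\ge(1-1/q)^{tq}-2/q\ge e^{-t}-3/q.\qedhere
\]
\end{proof}

We may assume that $m$ is large and that every element lies in some member, since other inputs are easy to decide.

We now fix the parameters.
Let $0<\epsilon<\frac1{12}$ and $\xi=\epsilon^2$, and take $k,\Delta$ from Lemma~\ref{lem:feige}.
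Let $d$ be large in terms of $\epsilon$ alone, and let $\delta\in(0,1]$.
Put
\[
c=\min\{\delta\ln d,t^*\},\quad w=\Big\lceil\frac\epsilon c\Big\rceil,\quad b=\Big\lceil\frac{\ln d}{wc}\Big\rceil+1,\quad B=bw,\quad M=kb^3,\quad\gamma=(1-\xi)wc.
\]
Then $\epsilon\le wc\le1$, and so $\ln d\le b\le\epsilon^{-1}\ln d+2$.
Also $B\ge1+1/\delta$.

Create $M$ \emph{classes}, each consisting of $w$ \emph{slots}, and assign $M/k$ classes to each part of $U$.
For each slot $s$ and each element $u$ of its part, create an item $(s,u)$.
There are $Mwm$ items, and every element underlies equally many of them.
For a set $I$ of $b$ classes, call a set of $B$ items from these classes \emph{consistent} if it has one item in each slot and all its elements lie in one member of $\mathcal F$.

The next lemma tests consistency by a number of inequalities that does not depend on $B$.
This is what makes our bound uniform in $\delta$.
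Set systems of bounded degree have been embedded in bounded dimension before, by Sandeep~\cite{San} for packing and by Bhore, Chan and Manurangsi~\cite{BCM} for geometric coverage.

\begin{lemma}\label{lem:test}
There is $d_1=d_1(k,\Delta)$ such that, for each set $I$ of $b$ classes, one can compute in polynomial time integer functions $\phi_{I,1},\dots,\phi_{I,d_1}$ with the following property.
A set $C$ of $B$ items from these classes is consistent if and only if $\phi_{I,j}(C)\ge0$ for all $j$.
\end{lemma}
\begin{proof}
Slot $s$ occurs exactly once in $C$ if and only if $\sum_{(s',u)\in C}(B\cdot\mathbf1_{s'=s}-1)=0$.
If every slot occurs once and $\ell$ is an integer function on $U$, then the elements in two given slots having the same value of $\ell$ is also an equation of the form $\psi(C)=0$.
Take $\ell$ injective and apply Observation~\ref{obs:merge}.
We get a function $\phi$ such that $\phi(C)=0$ exactly when every slot occurs once and slots of the same part hold the same element.
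Our first two functions are $\pm\phi$.
From now on suppose that $\phi(C)=0$.

Call two elements adjacent if they share a member of $\mathcal F$.
Greedily color $U$ with $\chi=(k\Delta)^2+1$ colors so that distinct elements at distance at most 2 get different colors.
A \emph{trace} is the restriction of a member to the parts that occur in $I$.
A \emph{pattern} $\kappa$ assigns a color to each of these parts.
Two traces that have the same pattern and share an element are equal.
So we can choose $\ell_\kappa:U\to\{1,\dots,|U|\}$ such that distinct elements get the same value exactly when they lie in a common trace of pattern $\kappa$.
Let the equation $\phi_\kappa(C)=0$ express that $\ell_\kappa$ is the same in all slots.
For each $\kappa$ add the two functions
\[
(s,u)\mapsto\pm\phi_\kappa(s,u)+B\max|\phi_\kappa|\cdot\mathbf 1[\text{the color of $u$ disagrees with }\kappa].
\]
If $\kappa$ is not the pattern of $C$, both sums are nonnegative.
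If it is, both are nonnegative exactly when the elements of $C$ form a trace.
After adding zero functions if needed, we have $d_1=2+2\chi^k$ functions.
\end{proof}

We can afford to test about $d/d_1$ sets $I$.
We pick them at random, as in constructions of hypergraphs with large transversal number~\cite{Alo}.
Identify sets of classes with vectors in $\{0,1\}^M$.

\begin{lemma}\label{lem:sample}
There is a list $\mathcal I$ of $\lfloor(d-1)/d_1\rfloor$ sets of $b$ classes with the following property.
Let $R$ be a set of at least $e^{-\gamma}M-1$ classes.
If a halfspace contains at least an $M^{-k}$ fraction of the $b$-subsets of $R$, then one of the subsets of $R$ that it contains is in $\mathcal I$.
\end{lemma}
\begin{proof}
We have $\gamma b\le(1-\xi)\ln d+2$.
So, for large $d$, a uniform $b$-set lies in $R$ with probability at least
\[
\Big(e^{-\gamma}-\frac{b+1}M\Big)^b\ge\frac12e^{-\gamma b}\ge\frac{d^{\xi-1}}{15}.
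\]
Halfspaces cut out at most $2^{M^2}$ subsets of $\{0,1\}^M$~\cite{Mur}.
A list of independent uniform $b$-sets therefore fails with probability at most
\[
2^{M+M^2}\exp\Big(-\Big\lfloor\frac{d-1}{d_1}\Big\rfloor\frac{d^{\xi-1}}{15M^k}\Big).
\]
Since $M=O_\epsilon(\ln^3d)$, this is less than 1 when $d$ is large in terms of $\epsilon$.
\end{proof}

The list does not depend on the input, so the reduction is deterministic.
Choose a rational $\theta>0$ with $|\theta\phi_{I,j}|\le1/B^2$ everywhere.
For each $I\in\mathcal I$ and $j\le d_1$, create a coordinate in which item $v$ has size
\[
\frac1B+\theta\phi_{I,j}(v)\quad\text{if the class of $v$ is in $I$},\qquad 0\quad\text{otherwise.}
\]
In the remaining coordinates, of which there is at least one, all items have size $1/(Mw)$.
All sizes lie between 0 and $1/(B-1)\le\delta$.
Since $(B-1)(1/B+1/B^2)<1$, we get the following.

\begin{observation}\label{obs:tight}
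Every cover $C$ has \emph{excess} $\ex(C)=|C|-Mw\ge0$.
For each $I\in\mathcal I$ it has at least $B$ items in the classes of $I$.
If it has exactly $B$, then these items are consistent.
\end{observation}

\begin{lemma}\label{lem:rigid}
If a cover $C$ has $\ex(C)<(1-e^{-\gamma})M$, then there is $S\in\mathcal F$ such that $C$ contains at least $w(M-\ex(C))$ items $(s,u)$ with $u\in S$.
\end{lemma}
\begin{proof}
Let $w+\nu(z)$ be the number of items of $C$ in class $z$.
The integers $\nu(z)$ sum to $\ex(C)$, and $\nu(I)\ge0$ for all $I\in\mathcal I$.

Suppose that some $\nu(z)$ is negative.
Delete $\ex(C)+1$ classes with the largest values of $\nu$, and let $R$ be the rest.
Then $|R|\ge e^{-\gamma}M-1\ge b$.
Moreover $\nu(R)<0$: either all deleted values are at least 1, or all remaining values are at most 0 and the smallest one is negative.
In any cyclic order of $R$, the $|R|$ arcs of length $b$ have total value $b\,\nu(R)<0$, so some arc is negative.
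Averaging over cyclic orders, at least a $1/M$ fraction of the $b$-subsets $I$ of $R$ have $\nu(I)<0$.
By Lemma~\ref{lem:sample} one of them is in $\mathcal I$, a contradiction.

Thus $\nu\ge0$, and the set $R_0$ of classes with $\nu(z)=0$ has size at least $M-\ex(C)$.
Let $J\subseteq R_0$ with $|J|\le k$.
The condition $J\subseteq I$ defines a halfspace, and it holds for at least an $M^{-k}$ fraction of the $b$-subsets of $R_0$.
So some $I\in\mathcal I$ satisfies $J\subseteq I\subseteq R_0$, and the items of $C$ in $I$ are consistent by Observation~\ref{obs:tight}.

Taking $|J|\le2$ shows that all items of $C$ in classes of $R_0$ with the same part have the same element.
Now let $J$ contain one class for each part that occurs in $R_0$.
It follows that all these elements lie in one member $S$.
\end{proof}

We can now show that the reduction has the required gap.

\begin{lemma}\label{lem:gap}
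In the Yes case there are $m$ disjoint covers.
In the No case, if there are $\lambda m$ disjoint covers, then $1-\lambda\ge(f(\gamma)-\xi)/w$.
\end{lemma}
\begin{proof}
For $S\in\mathcal F$, the $Mw$ items $(s,u)$ with $u\in S$ form a cover by Lemma~\ref{lem:test}.
A partition of $U$ thus gives $m$ disjoint covers.

In the No case, the total excess of $\lambda m$ disjoint covers is at most $(1-\lambda)Mwm$.
In particular $\lambda\le1$.
Suppose that $tm$ of the covers have excess below $(1-e^{-\gamma})M$.
The members supplied for them by Lemma~\ref{lem:rigid} together underlie at most $(1-e^{-t}+\xi)Mwm$ items.
So these covers have total excess at least $(t-1+e^{-t}-\xi)Mm$.
Adding the excess of the other covers gives
\begin{align*}
w(1-\lambda)&\ge t-1+e^{-t}-\xi+(\lambda-t)(1-e^{-\gamma})\\
&\ge\gamma e^{-\gamma}-(1-\lambda)(1-e^{-\gamma})-\xi,
\end{align*}
because $e^{-t}+te^{-\gamma}$ is smallest at $t=\gamma$.
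Hence $w(1-\lambda)(2-e^{-\gamma})\ge\gamma e^{-\gamma}-\xi$, which implies the claim.
\end{proof}

\begin{theorem}\label{thm:lower}
For every $\epsilon\in(0,\frac1{12})$ there is $d_0$ such that, unless P=NP,
\[
\loss(d,\delta)\ge(1-11\epsilon)\,g(\delta\ln d)\qquad\text{for all $d\ge d_0$ and $\delta\in(0,1]$.}
\]
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:feige} and~\ref{lem:gap}, the loss is at least $(f(\gamma)-\xi)/w$.
We have $f(\gamma)\ge(1-\xi)f(wc)$ and $f(wc)\ge\epsilon/5$, so $f(\gamma)-\xi\ge(1-6\epsilon)f(wc)$.
If $w=1$, then $f(wc)/w=f(c)$.
Otherwise $wc<2\epsilon$, and $f(wc)/w\ge c/(2e^{2\epsilon}-1)\ge(1-5\epsilon)f(c)$.
Finally, $f(c)=g(\delta\ln d)$.
\end{proof}

\section{The Lower Bound is tight}\label{sec:upper}
In this section $d\ge2$ and $\delta\in(0,1]$ are arbitrary constants, and we set
\[
B=\lceil1/\delta\rceil,\qquad c=\frac{1+\ln d}{B-1},\qquad p=1-e^{-c},
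\]
with $c=\infty$ and $p=1$ if $B=1$.
We will show that $\loss(d,\delta)\le g(c)$.
Fix rationals $\lambda\in(0,1-g(c))$ and $\epsilon\in(0,1)$.
Constants in $O(\cdot)$ may depend on $d,\delta,\lambda,\epsilon$.

The configuration LP gives nonnegative weights to covers, with total weight at most 1 on the covers containing any one item, and maximizes the sum of the weights.
Such a program has a PTAS, returning a solution of polynomial support, whenever finding a cheapest cover under nonnegative item prices has one~\cite{GK}.
The method of~\cite{FC} provides the latter: guess the $\lceil d/\epsilon\rceil$ most expensive items of a cheapest cover, solve the relaxation on the remaining items that cost no more than these, and round up the at most $d$ fractional variables of an optimal vertex.
So we start from a solution of value $z\ge(1-\epsilon)\opt$.
We may assume that $z$ exceeds any given constant.

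\subsection{Chains}
Consider a weighted multiset of points in $\mathbb R^d$.
A \emph{chain} is a sequence of disjoint subsets, called \emph{blocks}, along which each coordinate is constant, strictly increasing or strictly decreasing.
Here constant means that all points of the chain have the same value.
Strictly increasing means that every value in a block is below every value in the next block, and strictly decreasing is symmetric.
The following is a weighted $d$-dimensional version of the positive fraction Erd\H os--Szekeres theorem of Suk and Zeng~\cite{SZ}, without their quantitative bounds.

\begin{lemma}\label{lem:chains}
For all integers $s,A\ge1$ there is a rational $\kappa>0$ such that the following holds for $z\ge1/\kappa$.
Given points with weights in $[0,1]$ and total weight at most $Az$, one can find in polynomial time disjoint chains whose blocks have weights in $[\kappa z,\kappa z+1)$, such that the points outside the inner blocks have total weight at most $\epsilon z$.
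A block is \emph{inner} if its chain has at least $s$ blocks on each side of it.
\end{lemma}
\begin{proof}
Let $L=\lceil8sA/\epsilon\rceil$.
We extract chains of $L$ blocks as long as the remaining weight is at least $\epsilon z/2$.
The blocks that are not inner then weigh at most $(4s/L)Az\le\epsilon z/2$ in total.

By Ramsey's theorem there is $N$ such that every coloring of the pairs of an $N$-set with $3^d$ colors has a monochromatic $L$-set.
Put $n=dN^2$, and normalize the remaining weights to a probability distribution.
Using quantiles, split each axis into at most $2n+1$ intervals, each of which is a single value or has probability at most $1/n$.
Call a product of such intervals a \emph{heavy cell} if its probability is at least $\pi_0=1/(4N(2n+1)^d)$.

Draw $N$ points independently.
With probability at most $\frac14$, one of them is outside the heavy cells.
With probability at most $\frac12$, two of them share, on some axis, an interval that is not a single value.
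Fix a sample for which neither happens.
Color each pair by the signs of the coordinates of the later point minus the earlier one, and take $L$ points whose pairs all have one color.
On each axis, their intervals are either strictly monotone or all equal to one single value.

A sequence of $L$ heavy cells with this property can be found by enumeration.
With $\kappa=\pi_0\epsilon/(4L)$, every heavy cell weighs at least $L(\kappa z+1)$.
So we can greedily take disjoint blocks from these cells, even if cells repeat.
\end{proof}

\subsection{Templates}
For $0\le t\le\min\{c,\lambda\}$ and $a\in[0,1]$, define
\[
F(a)=(1-\lambda+\lambda a)(2-e^{-ta})-2ta-(\lambda-t)(1+p)a.
\]
Then $F'(a)\le(\lambda-t)(1-e^{-ta}-p)\le0$.
For $t=\min\{c,\lambda\}$ we have $F(1)=(2-e^{-t})(1-\lambda-f(t))>0$.
By continuity we can fix a rational $t$ in the allowed range and a rational $\eta>0$ with
\begin{equation}\label{eq:F}
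F(a)\ge17\eta\qquad\text{for all }a\in[0,1].
\end{equation}
In particular $1-\lambda=F(0)\ge17\eta$.
Fix a rational $\sigma>0$ with $(B-1)\delta<1-2\sigma$.
Fix integers $R\ge8d/(\epsilon\eta^2)$ and $K\ge R\max\{d/\eta,1/\sigma\}$, and let $h=dK$.

A cover can have arbitrarily many items, so we separate a bounded head from the rest.
A \emph{template} for a cover $C$ consists of a \emph{head} $H\subseteq C$ with $|H|\le h$, the \emph{tail} $T=C\setminus H$, two sets $D,G\subseteq H$, and a vector $r\ge0$, such that in every coordinate $i$:
\begin{enumerate}[(i)]
\item $\Sigma_i(H)+\Sigma_i(D)+r_i\ge1$;
\item if $r_i>0$, then $r_i=\Sigma_i(T)$ and $v_i\le r_i/R$ for all $v\in T$;
\item $\Sigma_i(G)\ge\sigma/h$ or $r_i\ge\sigma$.
\end{enumerate}

\begin{lemma}\label{lem:template}
Every cover has a random template, with a fixed head and $O(1)$ outcomes, in which each item of the head lies in $D$ with probability at most $\eta$ and in $G$ with probability at most $p$.
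\end{lemma}
\begin{proof}
If $|C|\le K$, take $H=C$, $D=\emptyset$ and $r=0$.
Otherwise let $H_i$ consist of $K$ items of $C$ that are largest in coordinate $i$, let $\tau_i=\min_{v\in H_i}v_i$, and put $H=\bigcup_iH_i$.
Let $D$ be the union of uniform $R$-subsets of $H_1,\dots,H_d$.
An item is in $D$ with probability at most $dR/K\le\eta$.
Set $r_i=\Sigma_i(T)$ if $\Sigma_i(T)\ge R\tau_i$, and $r_i=0$ otherwise.
Since $\Sigma_i(D)\ge R\tau_i$ and tail items have $v_i\le\tau_i$, properties (i) and (ii) hold.

Order $H$ by independent uniform times in $[0,1]$.
For each $i$ such that at least $B$ items of $H$ have $v_i\ge\sigma/h$, put the earliest of them into $G$.
For $B\ge2$, a given item enters $G$ with probability at most
\[
\int_0^1\min\{1,d(1-y)^{B-1}\}\,dy=1-\Big(1-\frac1B\Big)d^{-1/(B-1)}\le p.
\]
For $B=1$ the bound $p=1$ is trivial.
In every other coordinate, $\Sigma_i(H)\le(B-1)\delta+\sigma<1-\sigma$.
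Then $\Sigma_i(T)>\sigma\ge R/K\ge R\tau_i$, so $r_i>\sigma$.
This proves (iii).
\end{proof}

Split the LP weight of each cover among its templates according to these probabilities.
Let $a_v$ be the total weight of the templates with $v\in H$.
The templates with $v\in T$, with $v\in D$ and with $v\in G$ weigh at most $1-a_v$, $\eta$ and $pa_v$, respectively.

\subsection{Rounding}
Let $\hat r$ be $r$ with each positive entry rounded up to an integer power of $1+\eta$.
Apply Lemma~\ref{lem:chains} to the templates, placed at the points $\hat r$, with $A=1$ and $(1+\eta)^s\ge2$.
Put $W=\kappa z$.
For each inner block, open $\lfloor tW\rfloor$ \emph{exact} bins and $\lfloor(\lambda-t)W\rfloor$ \emph{padded} bins.
The number of bins is between $(1-\epsilon)\lambda z-O(1)$ and $z$.

Each bin draws a template from its block, with probability proportional to weight.
Each item draws a \emph{role}.
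All these draws are independent.
One kind of role is to join the tail of a bin.
If $P^-$ and $P^+$ are the blocks $s$ steps before and after the block of a bin, then $v$ joins the tail of that bin with probability
\[
\frac{(1+\eta)^3}2\Big(\Pr_{P^-}[v\in T]+\Pr_{P^+}[v\in T]\Big),
\]
where $\Pr_P$ refers to a template drawn from $P$.
Each block serves at most two others in this way.
So $v$ joins some tail with probability
\[
\beta_v\le(1+\eta)^3\lambda(1-a_v)\le\lambda(1-a_v)+7\eta<1.
\]

\begin{lemma}\label{lem:tail}
With probability at least $1-\epsilon$, the items that join the tail of a given bin sum to at least $(1+\eta)r$, where $r$ belongs to the template of the bin.
\end{lemma}
\begin{proof}
Fix $i$, and let $\rho$ be the largest value of $\hat r_i$ in the block of the bin.
We may assume $\rho>0$.
Truncate all sizes $v_i$ at $2\rho/R$, and let $Y$ be the truncated sum that the bin receives.
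By (ii), the tail of any template has truncated sum at least $\min\{r_i,2\rho\}$.

If $\hat r_i$ is constant on the chain, all templates in $P^-\cup P^+$ have $r_i\ge\rho/(1+\eta)$.
Otherwise, all templates in one of these two blocks have $r_i\ge2\rho/(1+\eta)$.
In both cases $\E Y\ge(1+\eta)^2\rho$.
By independence, $\operatorname{Var}Y\le(2\rho/R)\E Y\le2(\E Y)^2/R$.
The indicator of $Y<(1+\eta)\rho$ is at most
\begin{equation}\label{eq:cheb}
\frac{4(Y-\E Y)^2}{(\eta\,\E Y)^2},
\end{equation}
whose mean is at most $8/(\eta^2R)\le\epsilon/d$.
Now sum over $i$.
\end{proof}

An exact bin issues one \emph{request} for each item of $H$ and one for each item of $D$.
Its request for $v$ can be met by $v$ itself, or by two items whose sum dominates $v$.
A padded bin issues one request for each item of $H$, of $D$ and of $G$.
Partition $[0,1]^d$ into $O(1)$ cubes of side at most $\eta\sigma/(3h^2)$.
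A padded bin's request for $v$ can be met by any item in the cube of $v$.

\begin{observation}\label{obs:covered}
A bin is covered if its tail items sum to at least $(1+\eta)r$ and all its requests are met, with no item used twice.
\end{observation}
For exact bins this follows from (i).
In a padded bin the substitutions lose at most $\eta\sigma/h$ in each coordinate, and $\Sigma_i(G)+\eta r_i\ge\eta\sigma/h$ by (iii).

Let $N_v$ be the number of exact bins with $v\in H$.
If $N_v\ge1$ and $v$ joins no tail, we use $v$ for one of these requests.
Let $O_v$ count the requests of exact bins for $v$ that remain open, and let $L_v$ count the requests of padded bins for $v$.
Call $v$ \emph{free} if $N_v=0$ and $v$ joins no tail.

\begin{lemma}\label{lem:budget}
Every item satisfies $\Pr[v\text{ is free}]\ge2\,\E O_v+\E L_v$.
\end{lemma}
\begin{proof}
Let $\alpha=\E N_v\le ta_v$ and $\pi=\Pr[N_v=0]\le e^{-\alpha}$.
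Then $v$ is free with probability $(1-\beta_v)\pi$, while
\[
\E O_v\le\alpha+\eta-(1-\beta_v)(1-\pi),\qquad\E L_v\le(\lambda-t)(1+p)a_v+\eta.
\]
Therefore
\begin{align*}
\Pr[v\text{ is free}]-2\,\E O_v-\E L_v
&\ge(1-\beta_v)(2-\pi)-2\alpha-(\lambda-t)(1+p)a_v-3\eta\\
&\ge(1-\lambda+\lambda a_v)(2-e^{-\alpha})-2\alpha-(\lambda-t)(1+p)a_v-17\eta.
\end{align*}
The last expression decreases in $\alpha$.
So it is at least $F(a_v)-17\eta$, which is nonnegative by \eqref{eq:F}.
\end{proof}

The remaining roles are \emph{forward}, \emph{backward}, \emph{cube} and \emph{idle}.
By Lemma~\ref{lem:budget} we can set their probabilities so that
\[
\Pr[v\text{ free, forward}]=\Pr[v\text{ free, backward}]=\E O_v,\qquad\Pr[v\text{ free, cube}]=\E L_v.
\]
Apply Lemma~\ref{lem:chains} again, now to the items with weights $\E O_v\le\frac12$, taking $s=1$ and $A=2h$.
Any item of an inner block is dominated by the sum of any item of the preceding block and any item of the following block.
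We meet the open requests for an inner block with such pairs, using free forward items of the preceding block and free backward items of the following block.
We meet requests of padded bins with free items of the same cube whose role is cube.
No item is used twice.

\begin{lemma}\label{lem:requests}
The expected number of unmet requests is at most $\epsilon z+O(\sqrt z)$.
\end{lemma}
\begin{proof}
The sum of $O_v$ over the items outside the inner blocks has mean at most $\epsilon z$.
For each inner block, form two differences: its number of open requests minus the size of each of its two supplies.
For each cube, form the number of padded requests minus the size of its supply.
The number of other unmet requests is at most the sum of the positive parts of these $O(1)$ differences.
Each difference $X$ has $\E X\le1$, so it suffices to prove $\operatorname{Var}X=O(z)$.

By the Efron--Stein inequality~\cite{Ste}, the variance is at most half the sum, over all draws, of the expected squared change when that draw alone is resampled.
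Resampling one of the at most $z$ templates changes $X$ by $O(h)$.
Resampling the role of $v$ changes $X$ by at most 2.
It does so only if $N_v\ge1$, or if $v$ is free and not idle before or after the resampling.
This has probability at most $\E N_v+2(2\,\E O_v+\E L_v)$, and these bounds sum to $O(hz)$ over all items.
\end{proof}

\begin{theorem}\label{thm:upper}
For all $d\ge2$ and $\delta\in(0,1]$ we have $\loss(d,\delta)\le g(c)$, where $c=\frac{1+\ln d}{\lceil1/\delta\rceil-1}$.
\end{theorem}
\begin{proof}
By Lemmas~\ref{lem:tail} and~\ref{lem:requests} and Observation~\ref{obs:covered}, the expected number of covered bins is at least $(\lambda-3\epsilon)z-O(\sqrt z)$.

To remove the randomness, put $n=\lceil\sqrt z\rceil$.
Let $\Phi$ be the sum of the terms \eqref{eq:cheb} over all bins and coordinates with $\rho>0$, of $O_v$ over the items outside the inner blocks, and of $1+n+(X-\E X)^2/n$ over all differences $X$.
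Then $\Phi$ bounds the number of uncovered bins, and $\E\Phi\le2\epsilon z+O(\sqrt z)$.
The indicator of $N_v=0$ is a product over the exact bins.
Hence $\Phi$ is a sum of polynomially many products of functions of single draws, and its conditional expectations can be computed exactly in polynomial time.
We fix the draws one at a time without increasing the conditional expectation.
Finally, let $\epsilon\to0$ and $\lambda\to1-g(c)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
The lower bound is Theorem~\ref{thm:lower}.
If $\delta\ln d\ge1$, then $g(\delta\ln d)$ is the maximum of $g$, and Theorem~\ref{thm:upper} gives the upper bound.
Otherwise $\delta<1/\ln d$, so $c\le\delta(1+\ln d)/(1-\delta)=(1+o(1))\delta\ln d$ uniformly in $\delta$.
As $g$ is nondecreasing and $g(x)/x$ is decreasing, $g(c)\le(1+o(1))g(\delta\ln d)$.
\end{proof}

\section{Small and skewed items in two dimensions}\label{sec:two}
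Here we follow~\cite{Woe,Ray} and reduce from 3-Dimensional Matching.
Take an instance from Theorem~\ref{thm:3dm} with $q$ large, and put $m=\lceil\beta_0q\rceil$.
Call it a Yes instance if it has $m$ disjoint triples, and a No instance if it has at most $\alpha_0q$.

Let $B\ge4$.
We create an item for each of the $3q$ elements and each of the $2q$ triples, as well as some \emph{fillers}.
Using distinct unit vectors $\mathbf e_0$ and $\mathbf e_u$ for the elements $u$, define
\[
\psi(u)=\mathbf e_u,\qquad\psi(\text{filler})=\mathbf e_0,\qquad\psi(x,y,z)=-\mathbf e_x-\mathbf e_y-\mathbf e_z-(B-4)\mathbf e_0.
\]
Let $\phi$ be given by Observation~\ref{obs:merge}, and call a set $C$ of $B$ items \emph{good} if $\phi(C)=0$.

\begin{observation}\label{obs:good}
A set is good if and only if it consists of a triple, its three elements and $B-4$ fillers.
In particular, a No instance has at most $\alpha_0q$ disjoint good sets.
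\end{observation}
Indeed, if $C$ has $j$ triples, then the entries of $\psi(C)$ sum to $B(1-j)$.
So $j=1$, and the triple determines the other items.

\begin{theorem}\label{thm:twosmall}
Unless P=NP, $\loss(d,\delta)\ge\delta/700$ for all $d\ge2$ and $\delta\in(0,1]$.
\end{theorem}
\begin{proof}
Take $B=\lceil1/\delta\rceil+3$ and $(B-4)m$ fillers, so that there are $n=5q+(B-4)m$ items.
Give item $v$ the vector $(\frac1B+\theta\phi(v),\frac1B-\theta\phi(v))$, where $\theta>0$ and $|\theta\phi|\le\frac1{B(B+1)}$.
For $d>2$, repeat a coordinate.
The items are $\delta$-small.
Any $B+1$ items form a cover, $B$ items do so exactly when they are good, and fewer never do.
So a Yes instance has $\opt\ge\lfloor(n+m)/(B+1)\rfloor$, and a No instance has $\opt\le(n+\alpha_0q)/(B+1)$.
As $q\to\infty$, the relative gap tends to
\[
\frac{\beta_0-\alpha_0}{5+(B-3)\beta_0}>\frac1{100(B+2)}\ge\frac\delta{700}.\qedhere
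\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
We have $g(x)=\Theta(\min\{1,x\})$.
Use Theorem~\ref{thm:lower} with $\epsilon=\frac1{22}$ for $d\ge d_0$, and Theorem~\ref{thm:twosmall} for smaller $d$.
The upper bound follows from Theorem~\ref{thm:upper} if $\delta\le\frac12$, and is trivial otherwise.
\end{proof}

Ray makes items skewed by putting more of them into each bin, which dilutes the gap.
We keep four items per bin and use two orientations instead.
Let $B=4$, take a rational $\sigma$ with $0<\sigma\le\min\{\delta/2,1/10\}$, and take $\theta>0$ with $|\theta\phi|\le\sigma/5$.
The fillers and the elements of $X\cup Y$ are \emph{wide}.
The triples and the elements of $Z$ are \emph{tall}.
Their vectors are, respectively,
\[
\Big(\frac12-\sigma+\theta\phi(v),\ \sigma-\theta\phi(v)\Big)\qquad\text{and}\qquad\Big(\sigma+\theta\phi(v),\ \frac12-\sigma-\theta\phi(v)\Big).
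\]
All items are $\delta$-skewed.

\begin{observation}\label{obs:skew}
At most four items fit in a bin, and a cover needs at least four.
For four items, fitting in a bin, being a cover and being good are equivalent.
One wide and two tall items always fit in a bin.
Two wide and three tall items always form a cover.
\end{observation}
\begin{proof}
The two coordinates of each item sum to $\frac12$.
This gives the first claim, and shows that four items fit or cover exactly when their sum is $(1,1)$.
If a set $C$ of four items has $j$ wide items, its first coordinate is $1+(j-2)(\frac12-2\sigma)+\theta\phi(C)$.
This equals 1 exactly when $j=2$ and $\phi(C)=0$, and good sets have $j=2$.
The last two claims follow from $|\theta\phi|\le\sigma/5$.
\end{proof}

\begin{theorem}\label{thm:skew}
Let $\delta>0$ and $d=2$.
Unless P=NP, no polynomial-time algorithm for $\delta$-skewed items has asymptotic ratio at most $\frac{437}{436}$ for Vector Bin Packing, or at most $\frac{643}{642}$ for Vector Bin Covering.
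\end{theorem}
\begin{proof}
For packing, use $m-\lfloor q/2\rfloor$ fillers.
In a Yes instance, $m$ good bins leave $\lceil3q/2\rceil-m$ wide items and $3q-2m$ tall items.
Each wide item takes up to two tall ones, so $\lceil3q/2\rceil$ bins suffice in total.
In a No instance, at most $\alpha_0q$ bins hold four items.
The number of bins is then at least
\[
\frac{5q+m-\lfloor q/2\rfloor-\alpha_0q}3\ge\frac{3q}2+\frac{(\beta_0-\alpha_0)q}3.
\]
The ratio of the two bounds tends to $1+\frac29(\beta_0-\alpha_0)>\frac{437}{436}$.

For covering, use $\lceil2m/3\rceil$ fillers.
In a Yes instance, $m$ good covers leave $3q-2m$ tall items and at least two thirds as many wide items.
So there are at least $q+m/3-1$ disjoint covers.
In a No instance, all but $\alpha_0q$ covers need at least five items, so there are at most $(5q+\lceil2m/3\rceil+\alpha_0q)/5$ covers.
The ratio of the two bounds tends to
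\[
\frac{15+5\beta_0}{15+2\beta_0+3\alpha_0}>\frac{643}{642}.\qedhere
\]
\end{proof}

\section*{Concluding Remarks}
\begin{enumerate}
\item We determine the leading constant only as $d\to\infty$, and the dimension $d_0$ in Theorem~\ref{thm:lower} is very large.
For a given small $d$, our bounds on $\loss(d,\delta)$ differ by a constant factor.
\item For skewed items in fixed dimension, we do not know the limit of the approximation threshold as $\delta\to0$.
Theorem~\ref{thm:skew} shows that for $d=2$ it exceeds 1 for both problems, unless P=NP.
\end{enumerate}

\end{document}
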